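# Critical Wasserstein Exponent for the Liquidity of a Limit Order Book – An Order-Size View

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reflected, pure-jump mean-field SDE that Ma and Noh proposed for the liquidity of a limit order book. We ask whether it stays well posed when the sellers' intensity is $L$-Lipschitz in the law for the Wasserstein distance $W_p$, $p>1$, instead of $W_1$. The dynamics is uncontrolled, the intensity lies between two given positive constants, sell orders come in finitely many lot sizes, and the size of a buy order has a density bounded above and away from zero on an interval $(0,c)$. Let $k$ be the least number of orders within which every level up to the largest lot can be reached from an empty book. Solutions always exist. They are unique for all such intensities and all initial laws with a $p$-th moment if and only if either $p<k/(k-1)$, or $p=k/(k-1)$ and $L$ is at most an explicit constant $L_*$. At the critical exponent, with $L<L_*$ and an intensity that is also Lipschitz in the state, $N$ sellers starting from zero liquidity approach the mean-field limit at the rate $N^{-\alpha+o(1)}$, where $\alpha=\min\{\frac12,\frac{k}{2k-1}(1-L/L_*)\}$. This exponent is attained.

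**Keywords.** Limit order book, reflected mean-field SDEs with jumps, law-dependent intensity, Wasserstein distance, non-uniqueness, propagation of chaos.

*2020 AMS Mathematics subject classification:* 60H10, 60J76, 60K35, 49Q22, 91G15.

## 1 Introduction

In an order-driven market the flow of new orders responds to the liquidity that is already on display. Models of the limit order book (LOB) describe this feedback through state-dependent intensities or through an equilibrium among many traders (see, e.g., [4], [10], [12], [18]). Ma and Noh [17] combined the two approaches. Starting from a Bertrand game, they described the liquidity of a representative seller by a pure-jump stochastic differential equation (SDE), reflected at zero, whose intensity depends on the law of the solution.

The control problem of [17] is set on the quadratic Wasserstein space. Well-posedness, however, is proved there for intensities that are Lipschitz in $W_1$, and the failure of the usual $L^2$ estimate is noted as a technical difficulty. This leaves out sellers who react to the standard deviation of liquidity, or to the $W_2$-distance between its law and a forecast. In this paper we ask whether the restriction is only technical: *for which $p$ does a $W_p$-Lipschitz intensity determine the liquidity?*

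The uniqueness theorems for law-dependent rates that we know of measure the law in $W_1$ or in total variation (see, e.g., [2], [6], [8], [16]). This includes the work of Wang and Zhao [21], whose $W_p$-estimates assume $W_1$-Lipschitz rates. The $W_2$ theories put the law in the size of the jumps [9], or require the jump kernel to be Lipschitz for a quadratic transport distance [15]. The obstruction is that changing the rate of a fixed jump by $\varepsilon$ moves the law by about $\varepsilon^{1/p}$ in $W_p$ (cf. [19]). One might therefore expect uniqueness to fail for every $p>1$.

We shall show that the buy orders remove this obstruction up to a precise point. Suppose that the dynamics is uncontrolled, that the intensity takes values in $[\lambda_0,\lambda_1]\subset(0,\infty)$, that there are finitely many lot sizes, and that buy orders have a Lévy density $\beta$ bounded above and away from zero on $(0,c)$. Buy orders then fill the gaps between the lots, and mass can be transported across a filled gap in small steps. If it takes $k$ orders to fill the last gap, the critical exponent is
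$$p_c=\frac{k}{k-1}.$$
Uniqueness holds below $p_c$ for every Lipschitz constant $L$. Above $p_c$ it can fail however small $L$ is. At $p_c$ it holds for the whole class exactly when $L\le L_*$. For example, with unit lots $p_c=1+1/\lceil 1/c\rceil$. If $c\ge1$, then $W_2$ itself is critical, and the condition reads
$$L^2\int_0^1\frac{dz}{\beta(z)}\le 2\lambda_0 .$$

The constant $L_*$ also governs a finite market. Let $N$ sellers start from zero liquidity, with independent order flows and an intensity that is Lipschitz in the state. At $p=p_c$ their empirical law converges at the rate $N^{-1/2+o(1)}$ as long as $L\le L_*/(2k)$. Beyond that value the worst-case exponent decreases linearly in $L$, and it reaches zero at $L_*$.

Several of our tools are known. We bound $W_p$ by a weighted negative Sobolev norm, as do Peyre [20] and Ledoux [14] (see also [3]). For $L<L_*$, the way we combine a Hölder estimate with a Lipschitz estimate of order $1/t$ is the Krasnosel'skii–Krein criterion [11]. A uniqueness threshold of a different kind, in the index of a stable noise with law-dependent jump sizes, was found by El Jeddaoui [5]. Exponents that vary with a feedback parameter occur in urn models [7] and in uniform-in-time estimates for diffusions [13]. To our knowledge, the well-posedness for general $W_p$-Lipschitz intensities, the two thresholds and the rate obtained here are new.

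The paper proceeds as follows. In §2 we describe the model and give two transport inequalities. In §3 we define $p_c$ and $L_*$ and estimate the response of the law to a change of intensity. In §4 we settle existence and uniqueness, and in §5 we treat the market with $N$ sellers. In §6 we comment on general demand functions.

## 2 Preliminaries

We fix $T>0$, $0<\lambda_0<\lambda_1$ and $1<p<\infty$, and set $p'=p/(p-1)$. We denote by $\mathscr P_p$ the space of probability measures on $\mathbb R_+$ with finite $p$-th moment, with the Wasserstein metric $W_p$, and we write $\langle\mu,\phi\rangle=\int\phi\,d\mu$.

The probability space carries Poisson random measures $\mathcal N^s$ and $\mathcal N^b$, with mean measures $dr\,\nu^s(dz)\,dy$ and $dr\,\nu^b(dz)$, and an initial value $\xi$ with law $\mu_0\in\mathscr P_p$. These three objects are independent.

The letter $C$ denotes a positive constant that may change from line to line. It may depend on the fixed data and on test functions. Unless stated otherwise, it does not depend on time, on $N$, on $\mu_0$, on summation indices, or on the frozen intensities introduced below.

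### 2.1 The liquidity dynamics

We study the pure-jump liquidity equation of [17, §4.2], with the demand function equal to the mark $z$:
$$Q_t=\xi+\int_0^t\!\!\int z\,\mathbf 1_{[0,\lambda(r,Q_{r-},\mathbb P_{Q_r})]}(y)\,\mathcal N^s(dr\,dz\,dy)-\int_0^t\!\!\int z\,\mathcal N^b(dr\,dz)+K_t,\quad t\le T. \tag{2.1}$$
Here $K$ is the reflecting process, so a buy order of size $z$ moves $Q$ from $x$ to $(x-z)^+$. The following *Standing Assumption* is in force through §5.

**Assumption 2.1.** (i) $\nu^s$ is a probability measure with finite support $Z\subset(0,\infty)$. We set $\ell=\max Z$.

(ii) $\nu^b(dz)=\beta(z)dz$, where $\beta$ is bounded above and away from zero on a finite interval $(0,c)$ and vanishes elsewhere. We set $\bar\beta=\int\beta$.

**Definition 2.2.** For $L>0$, let $\mathscr L(p,L)$ be the set of Borel maps $\lambda:[0,T]\times\mathbb R_+\times\mathscr P_p\to[\lambda_0,\lambda_1]$ such that
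$$|\lambda(t,x,\mu)-\lambda(t,x,\mu')|\le L\,W_p(\mu,\mu')\qquad\text{for all }t,x,\mu,\mu'.$$

A *frozen intensity* is a Borel map $a:[0,T]\times\mathbb R_+\to[\lambda_0,\lambda_1]$. With $a$ in place of $\lambda$, equation (2.1) has a unique solution $Q^a$, constructed jump by jump. Let $\mu^a_t$ be the law of $Q^a_t$. When $a\equiv\lambda_0$ we write $\mu^\circ_t$. If $\Pi$ is the Poisson process counting the atoms of $\mathcal N^s$ with $y\le\lambda_1$, then
$$0\le Q^a_t\le\xi+\ell\,\Pi_t,\qquad W_p^p(\mu^a_t,\mu^a_s)\le C|t-s|. \tag{2.2}$$
The solutions of (2.1) are the processes $Q^a$ for which $a(t,x)=\lambda(t,x,\mu^a_t)$.

Introduce the kernels
$$S\phi(x)=\int\phi(x+z)\nu^s(dz),\qquad B\phi(x)=\int\phi((x-z)^+)\nu^b(dz),$$
and put $P=\lambda_0S+B$ and $R=I+S+B$. The generator of $Q^a$ is the bounded operator $\mathscr A^a_t=a(t,\cdot)(S-I)+B-\bar\beta I$, so that
$$\mu^a_t=\sum_{n\ge0}\int_{0<s_1<\dots<s_n<t}\mu_0\mathscr A^a_{s_1}\cdots\mathscr A^a_{s_n}\,ds. \tag{2.3}$$

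With $\Lambda=1+\lambda_1+\bar\beta$ we have, as kernels, $|\mathscr A^a_t|\le\Lambda R$ and $P\le\mathscr A^a_t+\Lambda I\le\Lambda R$. Expanding $e^{\Lambda t}\mu^a_t$ as in (2.3), and using $P+I\ge(\lambda_0\wedge1)R$, we obtain
$$\frac{t^n}{C^{n+1}n!}\,\mu_0R^n\le e^{-\Lambda t}\mu_0e^{tP}\le\mu^a_t\le\mu_0e^{\Lambda tR},\qquad n\ge0. \tag{2.4}$$

### 2.2 Two transport inequalities

For functions $F$ and $\rho\ge0$ on $\mathbb R$, put
$$\|F\|_\rho=\Big(\int|F|^p\rho^{1-p}dx\Big)^{1/p},$$
where the integrand is zero wherever $F=0$. This quantity obeys the triangle inequality in $F$ and is non-increasing in $\rho$. By Hölder's inequality, for a positive measure $m$,
$$F=\int F_y\,m(dy),\quad\rho=\int\rho_y\,m(dy)\quad\Longrightarrow\quad\|F\|^p_\rho\le\int\|F_y\|^p_{\rho_y}\,m(dy). \tag{2.5}$$

Part (i) of the next lemma is standard (cf. [14], [20]).

**Lemma 2.3.** *(i) Let $(m_\theta)_{0\le\theta\le1}$ be a continuous, piecewise affine path in $\mathscr P_p$ with $m_\theta\ge\rho_\theta\,dx$, and let $F_\theta(x)=\partial_\theta m_\theta((x,\infty))$. Then*
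$$W_p(m_0,m_1)\le\int_0^1\|F_\theta\|_{\rho_\theta}\,d\theta .$$
*In particular, let $D(x)=(\mu'-\mu)((x,\infty))$. Then $W_p(\mu,\mu')\le\|D\|_\rho$ if both $\mu,\mu'\ge\rho\,dx$, and $W_p(\mu,\mu')\le p\|D\|_\rho$ if $\mu\ge\rho\,dx$.*

*(ii) Let $\phi\in C^1(\mathbb R)$ have a bounded derivative, let $r>0$, and put $g(x)=\sup_{|y-x|\le r}|\phi'(y)|$. Then, with $W=W_p(\mu,\mu')$,*
$$|\langle\mu'-\mu,\phi\rangle|\le\|g\|_{L^{p'}(\mu)}W+r^{1-p}\|\phi'\|_\infty W^p .$$

*Proof.* (i) We use [1, Theorem 8.3.1]: if a weakly continuous curve in $\mathscr P_p(\mathbb R)$ solves $\partial_\theta m_\theta+\partial_x(v_\theta m_\theta)=0$ for a Borel field $v$ with $\int_0^1\|v_\theta\|_{L^p(m_\theta)}d\theta<\infty$, then this integral bounds $W_p(m_0,m_1)$.

In our case $\partial_\theta m_\theta+\partial_xF_\theta=0$. Let $f_\theta\ge\rho_\theta$ be the density of the absolutely continuous part of $m_\theta$. Set $v_\theta=0$ on a Lebesgue-null set carrying the singular parts, and $v_\theta=F_\theta/f_\theta$ elsewhere, with $0/0=0$. Whenever $\|F_\theta\|_{\rho_\theta}<\infty$, we have $v_\theta m_\theta=F_\theta dx$ and $\|v_\theta\|_{L^p(m_\theta)}\le\|F_\theta\|_{\rho_\theta}$. This proves the first claim. For the special cases take $m_\theta=(1-\theta)\mu+\theta\mu'$, with $\rho_\theta=\rho$ or $\rho_\theta=(1-\theta)\rho$.

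(ii) Integrate $|\phi(y)-\phi(x)|\le g(x)|y-x|+r^{1-p}\|\phi'\|_\infty|y-x|^p$ against an optimal coupling, and apply Hölder's inequality. ∎

## 3 Order sizes and the response of the book

In this section we measure how far the law moves when the frozen intensity is changed. For small times, the answer is determined by the liquidity levels that take the most orders to reach.

### 3.1 The critical exponent and the critical constant

Let $Z_i$ be the set of sums of $i$ elements of $Z$, with repetitions allowed and $Z_0=\{0\}$. Define
$$E_n=\bigcup_{i+j\le n}\big(Z_i-[0,jc]\big),\qquad k=\min\{n:[0,\ell]\subset E_n\},\qquad G=(0,\ell)\setminus E_{k-1}.$$
Then $2\le k<\infty$, and $G$ is open and non-empty. We set $p_c=k/(k-1)\in(1,2]$. For $p=p_c$ we shall often use the identities
$$p'=k,\qquad k(p-1)=p,\qquad(k-1)(p-1)=1.$$

Let $\psi$ be the density of the absolutely continuous part of $P^k(0,\cdot)/k!$ on $G$, extended by zero outside $G$. Let $\tau(y)=\nu^s((y,\infty))\mathbf 1_{\{y\ge0\}}$.

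**Lemma 3.1.** *The following hold for every $q\ge0$.*

*(i) $R^n(q,q+G)=0$ for $n<k$.*

*(ii) The function $\psi$ is bounded, $P^k(0,dy)=k!\,\psi(y)dy$ on $G\setminus Z_k$, and $P^k(q,q+dy)\ge k!\,\psi(y)dy$.*

*(iii) There is a function $\chi\ge0$ on $(0,\ell)$, independent of $q$, such that $\int_0^\ell\chi^{1-p_c}<\infty$, $\chi\le\psi$ a.e. on $G$, and*
$$R^k(q,q+dy)\ge\chi(y)dy\ \text{ on }(0,\ell),\qquad R^{k-1}(q,q+dy)\ge\chi(y)dy\ \text{ on }(0,\ell)\setminus G .$$

*Proof.* (i) Every order, truncated or not, changes the liquidity by an element of $Z\cup[-c,0]$. Hence $R^n(q,\cdot)$ is carried by $q+E_n$.

(ii) A string of $k$ orders leading from $0$ into $G$ cannot visit $0$ again, since fewer than $k$ orders would then remain. So none of its buy orders is truncated, and the same string produces the same displacement from $q$. This gives the last claim. It also shows that, on $G$, the measure $P^k(0,\cdot)$ is dominated by the $k$-th convolution power of $\lambda_0\nu^s+\beta(-z)dz$. That power consists of atoms in $Z_k$ and a bounded density.

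(iii) For $n\le k$ and $y>0$, put
$$\chi_n(y)=\sum_{i,j\ge1,\ i+j\le n}\ \sum_{x\in Z_i}\beta^{*j}(x-y).$$
Since $R^n\ge S^iB^j$ for $i+j\le n$, we have $R^n(q,q+dy)\ge C^{-1}\chi_n(y)dy$. On $G$ only the terms with $i+j=k$ contribute to $\chi_k$, and for these $P^k\ge\lambda_0^iS^iB^j$. Thus $\psi\ge C^{-1}\chi_k$ on $G$.

Up to finitely many points, $(0,\ell)\cap E_n$ is covered by the intervals $(x-jc,x)$ that occur in the sum. On such an interval, $\chi_n(y)$ is at least $C^{-1}$ times the $(j-1)$-th power of the distance from $y$ to the endpoints. Since
$$(j-1)(p_c-1)\le\frac{k-2}{k-1}<1,$$
the function $\chi_n^{1-p_c}$ is integrable on $(0,\ell)\cap E_n$. Take $\chi=C^{-1}\chi_k$ on $G$ and $\chi=C^{-1}\chi_{k-1}$ elsewhere. ∎

By the lemma, the following numbers are positive and finite:
$$A=\Big(\int_G\tau^{p_c}\psi^{1-p_c}dy\Big)^{1/p_c},\qquad L_*=\frac kA. \tag{3.1}$$
They depend only on $\lambda_0$, $\nu^s$ and $\nu^b$.

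**Remark 3.2.** (i) If $Z=\{1,\dots,\ell\}$, then $k=1+\lceil1/c\rceil$. So every value $2,\frac32,\frac43,\dots$ occurs as $p_c$.

(ii) We have $k=2$ exactly when no gap between consecutive points of $\{0\}\cup Z$ is longer than $c$. In that case $G=(0,\ell)\setminus Z$, and $\psi(y)=\frac{\lambda_0}2\int\beta(z-y)\nu^s(dz)$ on $G$.

### 3.2 A stability estimate

Let $a,\tilde a$ be frozen intensities with $|a(s,x)-\tilde a(s,x)|\le\varepsilon(s)$ for all $s,x$, and put $\Delta(t)=\int_0^t\varepsilon(s)ds$. Both flows start from the same law $\mu_0$.

**Proposition 3.3.** *Let $0<t\le T$ and $W=W_p(\mu^a_t,\mu^{\tilde a}_t)$.*

*(i) For every $p$, $W^p\le C\Delta(t)$.*

*(ii) If $p\le p_c$, then $W\le Ct^{-k/p'}\Delta(t)$.*

*(iii) If $p=p_c$, then $W\le(A+Ct^{1/k})\Delta(t)/t$.*

*(iv) If $p=p_c$, then for each $u>0$ there are $A_u<A$ and $t_u>0$, independent of $a,\tilde a,\varepsilon,\mu_0$, such that $W\le A_u\Delta(t)/t$ whenever $t\le t_u$ and $\Delta(t)\ge ut^k$.*

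*Proof.* Subtract the two series (2.3), and telescope the difference of the products of length $n$. In each of the resulting $n$ products one factor is $(a-\tilde a)(s_i,\cdot)(S-I)$, which is dominated by $\varepsilon(s_i)R$. The other factors are dominated by $\Lambda R$. The integral of $\sum_i\varepsilon(s_i)$ over the simplex equals $\Delta(t)t^{n-1}/(n-1)!$. Therefore
$$|\mu^a_t-\mu^{\tilde a}_t|\le\Delta(t)\sum_{j\ge0}\frac{(\Lambda t)^j}{j!}\,\mu_0R^{j+1}. \tag{3.2}$$
For later use we record what the same computation gives when the term $n=1$ is kept exact. For bounded $\phi$,
$$\Big|\langle\mu^a_t-\mu^{\tilde a}_t,\phi\rangle-\int_0^t\big\langle\mu_0,(a-\tilde a)(s,\cdot)(S-I)\phi\big\rangle ds\Big|\le Ct\,\Delta(t)\|\phi\|_\infty. \tag{3.3}$$

The flows are linear in $\mu_0$, and $W_p^p$ is jointly convex. It therefore suffices to prove (i)–(iv) for $\mu_0=\delta_q$, uniformly in $q\ge0$.

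(i) Leaving the common mass in place gives $W^p\le2^{p-1}\int|x-q|^p\,d|\mu^a_t-\mu^{\tilde a}_t|$. The measure $R^n(q,\cdot)$ has mass $(2+\bar\beta)^n$ and is supported within distance $n(\ell+c)$ of $q$. So (i) follows from (3.2).

(ii) Put
$$\gamma(y,x)=\mathbf 1_{[(y-c)^+,\,y+\ell)}(x),\qquad f(y,x)=\chi(x-y)\mathbf 1_{(y,y+\ell)}(x)+\beta(y-x)\mathbf 1_{(0,y)}(x).$$
An order placed at $y$ can cross the level $x$ only if $\gamma(y,x)=1$. Together with Lemma 3.1(iii), this gives
$$\begin{gathered}|(S-I)\mathbf 1_{(x,\infty)}(y)|\le\gamma(y,x),\qquad|\mathscr A^a_s\mathbf 1_{(x,\infty)}(y)|\le\Lambda\gamma(y,x),\\ R^k(y,dx)\ge f(y,x)dx,\qquad\sup_y\|\gamma(y,\cdot)\|_{f(y,\cdot)}<\infty.\end{gathered} \tag{3.4}$$

Let $D(x)=(\mu^a_t-\mu^{\tilde a}_t)((x,\infty))$ and $\gamma_j(x)=\int R^j(q,dy)\gamma(y,x)$. Repeat the telescoping, now applying the first line of (3.4) to the last factor of each product. For $n=1$ use instead $(S-I)\mathbf 1_{(x,\infty)}(q)=\tau(x-q)$. We get
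$$|D(x)|\le\bar D(x):=\Delta(t)\Big[\tau(x-q)+\sum_{j\ge1}\frac{(\Lambda t)^j}{j!}\gamma_j(x)\Big].$$

Let $\rho$ be the density of the absolutely continuous part of $e^{-\Lambda t}\delta_qe^{tP}$. By (2.4), both laws dominate $\rho\,dx$. By (2.4), (3.4) and $(j+k)!\le2^{j+k}j!\,k!$,
$$\rho(x)\ge\frac{t^{j+k}}{C^{j+1}j!}\int R^j(q,dy)f(y,x),\qquad j\ge0.$$
Hence (2.5) yields
$$\frac{(\Lambda t)^j}{j!}\|\gamma_j\|_\rho\le C^{j+1}\Big(\frac{t^j}{j!}\Big)^{1/p}t^{-k/p'},\qquad j\ge0. \tag{3.5}$$
These bounds are summable, and $\tau(\cdot-q)\le\gamma_0$. Since $W\le\|\bar D\|_\rho$ by Lemma 2.3(i), we obtain (ii).

(iii) For $v\ge0$ let $\rho^v=\rho+vt^k\psi(\cdot-q)$. By Lemma 3.1 and (2.4),
$$\rho^v(q+y)\ge e^{-\Lambda t}(1+v)t^k\psi(y)\ \text{ on }G,\qquad\rho^v(q+y)\ge C^{-1}t^{k-1}\chi(y)\ \text{ on }(0,\ell)\setminus G .$$
Consequently
$$t^p\,\|\tau(\cdot-q)\|^p_{\rho^v}\le e^{(p-1)\Lambda t}(1+v)^{1-p}A^p+Ct^{p-1}.$$
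The terms $j\ge1$ in (3.5) sum to at most $Ct^{1/p-1}$. Both $p-1$ and $1/p$ are at least $1/k$, so
$$\|\bar D\|_{\rho^v}\le\big(A(1+v)^{-1/k}+Ct^{1/k}\big)\frac{\Delta(t)}t,\qquad0\le v\le1. \tag{3.6}$$
Taking $v=0$ proves (iii).

(iv) We improve on linear interpolation by moving some mass from the atom at $q$ into the gap, and then moving it back. Let
$$\sigma(dx)=t^k\Big(\psi(x-q)dx-\Big(\int\psi\Big)\delta_q(dx)\Big),\qquad F(x)=\sigma((x,\infty)).$$
The function $F$ vanishes outside $[q,q+\ell)$, and $\tau\ge\nu^s(\{\ell\})$ on $[0,\ell)$. As $\Delta(t)\ge ut^k$, we get $|F|\le C_u\bar D$, where $C_u$ denotes a constant that also depends on $u$.

For small $s>0$ and $w(\theta)=\theta\wedge(1-\theta)$, set
$$m_\theta=(1-\theta)\mu^{\tilde a}_t+\theta\mu^a_t+s\,w(\theta)\,\sigma .$$
Both laws give $\{q\}$ mass at least $e^{-\Lambda t}$. So for small $t$ each $m_\theta$ is a probability measure, and $m_\theta\ge\rho^{sw(\theta)}dx$.

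Here $F_\theta=D+sF$ for $\theta<\frac12$, and $F_\theta=D-sF$ for $\theta>\frac12$. The expression $|x+y|^p+|x-y|^p$ is non-decreasing in $|x|$ and in $|y|$. Thus, for small $s$,
$$\tfrac12\big(|D+sF|^p+|D-sF|^p\big)\le(1+C_us^2)\bar D^p.$$
Pair $\theta$ with $1-\theta$, and use Lemma 2.3(i), Jensen's inequality and (3.6). This gives
$$\Big(\frac{tW}{\Delta(t)}\Big)^p\le(1+C_us^2)\int_0^1\Big(A\big(1+sw(\theta)\big)^{-1/k}+Ct^{1/k}\Big)^pd\theta .$$
At $t=0$ the right side equals $A^p\big(1-\frac{p-1}4s+O(s^2)\big)$. Fix $s$ so that this is less than $A^p$, and then take $t_u$ small. ∎

## 4 Well-posedness of the liquidity dynamics

### 4.1 Existence and uniqueness

Existence needs no restriction on $p$ or $L$.

**Proposition 4.1.** *For every $\lambda\in\mathscr L(p,L)$ and $\mu_0\in\mathscr P_p$, equation (2.1) has a strong solution.*

*Proof.* Define $a_n(t,x)=\lambda(t,x,\mu^{a_n}_{(t-1/n)^+})$, by induction over intervals of length $1/n$. By (2.2) and the Arzelà–Ascoli theorem, a subsequence of $(\mu^{a_n})$ converges in $C([0,T];\mathscr P_p)$ to some flow $\mu$. Along this subsequence $a_n$ converges uniformly to $a(t,x)=\lambda(t,x,\mu_t)$. Proposition 3.3(i) then gives $\mu=\mu^a$. ∎

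**Theorem 4.2.** *Assume that $p<p_c$, or that $p=p_c$ and $L\le L_*$. Then, for every $\lambda\in\mathscr L(p,L)$ and $\mu_0\in\mathscr P_p$, the solution of (2.1) is unique, both pathwise and in law.*

*Proof.* Let $a,\tilde a$ be the frozen intensities of two solutions. It is enough to show that $a=\tilde a$. We apply Proposition 3.3 with the continuous function $\varepsilon(t)=\Delta'(t)=L\,W_p(\mu^a_t,\mu^{\tilde a}_t)$.

If $p<p_c$, then $k/p'<1$. Part (ii) and Gronwall's inequality give $\Delta\equiv0$.

Let $p=p_c$, so that $LA\le k$. Part (i) gives $\Delta(t)\le Ct\,\Delta(t)^{1/p}$, so $y(t)=\Delta(t)/t^k$ is bounded on $(0,T]$. Part (iii) gives
$$y'\le(LA-k+Ct^{1/k})\,\frac yt\le Ct^{1/k-1}y .$$
Suppose that $y(t_1)>0$ for some $t_1$. Since $t^{1/k-1}$ is integrable at zero, there is $u>0$ such that $y\ge u$ on $(0,t_1]$. Part (iv) now gives $y'\le-(k-LA_u)y/t$ near zero, with $k-LA_u>0$. This forces $y(t)\to\infty$ as $t\downarrow0$, a contradiction. Hence $\Delta\equiv0$. ∎

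### 4.2 Sharpness of the two thresholds

At the critical exponent we take $\xi=0$ and
$$\lambda^*(t,\mu)=\lambda_1\wedge\big(\lambda_0+L\,W_p(\mu,\mu^\circ_t)\big). \tag{4.1}$$
These sellers treat $\mu^\circ$ as a forecast, and become more active when the book departs from it. Clearly $\lambda^*\in\mathscr L(p,L)$, and $\mu^\circ$ is the law of a solution. The next lemma is a converse to Proposition 3.3(iii), in a form that will also serve in §5.

**Lemma 4.3.** *Let $p=p_c$, $\xi=0$ and $0<A'<A$. There exist $u,t_0>0$ and $\phi\in C^1(\mathbb R)$, with $\phi'\in C_c(G)$, having the following property. Let $a$ be a frozen intensity that does not depend on $x$, and let $\Delta(t)=\int_0^t(a(s)-\lambda_0)ds$. Then, for all $\mu\in\mathscr P_p$ and $0<t\le t_0$,*
$$W_p(\mu,\mu^\circ_t)\ge\frac{A'}t\big(\Delta(t)\wedge ut^k\big)-\frac At\,\big|\langle\mu-\mu^a_t,\phi\rangle\big| .$$

*Proof.* Fix $A'<A_1<A_2<A$. The number $A$ is the norm of $\tau/\psi$ in $L^p(G,\psi\,dy)$, and $C_c(G\setminus Z_k)$ is dense in the dual space $L^k(G,\psi\,dy)$. So we can choose $\phi$ with
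$$\phi'\in C_c(G\setminus Z_k),\qquad(S-I)\phi(0)=\int\phi'\tau=1,\qquad\int|\phi'|^k\psi<A_2^{-k}.$$
For small $r$, the function $g$ of Lemma 2.3(ii) is also supported in $G\setminus Z_k$, and $\int g^k\psi<A_2^{-k}$. Since $\mu^\circ_t\le\delta_0e^{tP}$, Lemma 3.1 gives, for small $t$,
$$\langle\mu^\circ_t,g^k\rangle\le t^k\int g^k\psi+Ct^{k+1}\le(t/A_2)^k .$$

Write $W=W_p(\mu,\mu^\circ_t)$ and $Y=\langle\mu-\mu^\circ_t,\phi\rangle$. By Lemma 2.3(ii), $|Y|\le tW/A_2+CW^p$. If $W<A_1ut^{k-1}$, then $W^{p-1}\le(A_1u)^{p-1}t$, and so $|Y|\le tW/A_1$ once $u$ is fixed small enough. In every case, therefore,
$$W\ge\frac{A_1}t\big(|Y|\wedge ut^k\big).$$
By (3.3), $|Y|\ge(1-Ct)\Delta(t)-|\langle\mu-\mu^a_t,\phi\rangle|$. It remains to take $t_0$ so small that $A_1(1-Ct_0)\ge A'$. ∎

**Theorem 4.4.** *(i) If $p=p_c$ and $L>L_*$, then (2.1) with $\lambda=\lambda^*$ and $\xi=0$ has two solutions with different laws.*

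*(ii) If $p>p_c$, then for every $L>0$ there are an intensity $\lambda\in\mathscr L(p,L)$, independent of $t$ and smooth in $x$, and a two-point law $\mu_0$, for which (2.1) has two solutions with different laws.*

*Proof.* In both cases we impose a floor on the intensity, solve the equation by Proposition 4.1, and show that the floor is inactive.

(i) Apply Lemma 4.3 with $A'=k/L<A$, and decrease $t_0$ so that $kut_0^{k-1}\le\lambda_1-\lambda_0$. Let $Q^a$ be a solution for the intensity
$$\lambda^*(t,\mu)\vee\big(\lambda_0+kut^{k-1}\mathbf 1_{\{t\le t_0\}}\big),$$
which belongs to $\mathscr L(p,L)$. Then $\Delta(t)\ge ut^k$ on $[0,t_0]$. The lemma with $\mu=\mu^a_t$ gives $L\,W_p(\mu^a_t,\mu^\circ_t)\ge kut^{k-1}$ on this interval. Hence $a(t)=\lambda^*(t,\mu^a_t)$ on $[0,T]$, and $\mu^a\ne\mu^\circ$.

(ii) Let $q=(k+1)(\ell+c)$ and $\mu_0=\frac12(\delta_0+\delta_q)$. Take a smooth $\zeta:\mathbb R_+\to[0,1]$ with compact support, $\zeta(0)=1$ and $\zeta(q)=0$. For a small $t_0$, to be fixed below, put
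$$d(\mu)=\min_{0\le s\le t_0}W_p(\mu,\mu^\circ_s),\qquad\lambda(x,\mu)=\lambda_0+\zeta(x)\big[(\lambda_1-\lambda_0)\wedge L\,d(\mu)\big].$$
Then $\lambda\in\mathscr L(p,L)$, and $\mu^\circ$ is the law of a solution on $[0,t_0]$. Proposition 4.1, applied from time $t_0$, extends this solution to $[0,T]$.

To find another one, assume $kt_0^{k-1}\le\lambda_1-\lambda_0$, and replace the bracket by its maximum with $kt^{k-1}\mathbf 1_{\{t\le t_0\}}$. Let $Q^a$ solve the resulting equation. Then $a(t,x)=\lambda_0+\zeta(x)\varepsilon(t)$, with $\Delta(t)=\int_0^t\varepsilon\ge t^k$ on $[0,t_0]$. In the rest of the proof the constants do not depend on $t_0$.

Choose $\phi_1$ with $\phi_1'\in C_c(G)$ and $\int\phi_1'\tau=1$, and set $\phi_2=\phi_1(\cdot-q)$. Then
$$\langle\mu_0,\zeta(S-I)\phi_1\rangle=\tfrac12,\qquad\langle\mu_0,\zeta(S-I)\phi_2\rangle=0,\qquad\frac d{ds}\langle\mu^\circ_s,\phi_i\rangle=\frac{\lambda_0}2+O(s).$$
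For $s,t\le t_0$ let $Y_i=\langle\mu^a_t-\mu^\circ_s,\phi_i\rangle$. By (3.3),
$$\big|2Y_1-\Delta(t)-\lambda_0(t-s)\big|+\big|2Y_2-\lambda_0(t-s)\big|\le Ct_0\big(\Delta(t)+|t-s|\big).$$
For small $t_0$ this implies $\Delta(t)\le C(|Y_1|+|Y_2|)$.

By Lemma 3.1(i) and the choice of $q$, fewer than $k$ orders cannot lead from $\{0,q\}$ into $G\cup(q+G)$. By (2.4), $\mu^a_t$ gives this set mass at most $Ct^k$. Apply Lemma 2.3(ii) to $\phi_1$ and $\phi_2$, with $\mu=\mu^a_t$ and a small fixed $r$, and minimize over $s$. We obtain
$$t^k\le C\big(t^{k/p'}d(\mu^a_t)+d(\mu^a_t)^p\big),$$
and hence $d(\mu^a_t)\ge C^{-1}t^{k/p}$.

Since $p>p_c$, we have $k/p<k-1$. So $L\,d(\mu^a_t)\ge kt^{k-1}$ on $[0,t_0]$ if $t_0$ is small enough. The floor is thus inactive, and $\mu^a_t\ne\mu^\circ_t$ for $0<t\le t_0$. ∎

We collect these results, using Remark 3.2(ii) for the quadratic case.

**Corollary 4.5.** *Under Assumption 2.1, equation (2.1) has a unique solution for every $\lambda\in\mathscr L(p,L)$ and every $\mu_0\in\mathscr P_p$ if and only if*
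$$p<p_c,\qquad\text{or}\qquad p=p_c\ \text{ and }\ L\le L_* .$$
*For $p=2$ this holds if and only if no gap of $\{0\}\cup Z$ is longer than $c$ and*
$$L^2\int_0^\ell\frac{\nu^s((y,\infty))^2}{\int\beta(z-y)\,\nu^s(dz)}\,dy\le2\lambda_0 .$$

## 5 The market with $N$ sellers

We now consider $N$ sellers with liquidities $Q^1,\dots,Q^N$ and empirical law $\mu^N_t=\frac1N\sum_i\delta_{Q^i_t}$. Each $Q^i$ starts from $0$ and follows (2.1), with its own independent copy of $(\mathcal N^s,\mathcal N^b)$ and with $\mu^N_{r-}$ in place of $\mathbb P_{Q_r}$. This system has a unique solution, constructed jump by jump. Throughout the section $\mu_0=\delta_0$, and $o(1)$ refers to $N\to\infty$.

### 5.1 The sampling error

We first compare $\mu^N$ with the flow generated by the intensity that the sellers actually use.

**Lemma 5.1.** *Let $p\le p_c$. Let $a(t,x)$ be a predictable random field with values in $[\lambda_0,\lambda_1]$ that is $L'$-Lipschitz in $x$, and suppose that seller $i$ uses the intensity $a(t,Q^i_{t-})$. Define $\mu^a_t$ pathwise by (2.3), and put $D_t(x)=(\mu^N_t-\mu^a_t)((x,\infty))$. Then*
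$$\sup_x\mathbb E\,D_t(x)^2\le\frac{Ct}N,\qquad\mathbb E\,W_p(\mu^N_t,\mu^a_t)\le\frac{\varepsilon_N}{\sqrt t},\qquad0<t\le T,$$
*where $\varepsilon_N=N^{-1/2+o(1)}$. Both $C$ and $\varepsilon_N$ depend on $a$ only through $L'$.*

*Proof.* We may assume $p=p_c$. We have $D_t(x)=0$ for $x<0$. For $x\ge0$,
$$D_t(x)=M_t(x)+\int_0^t\big\langle\mu^N_s-\mu^a_s,\mathscr A^a_s\mathbf 1_{(x,\infty)}\big\rangle ds,$$
where $M(x)$ is a martingale.

Let $m(x)=\lfloor x/\ell\rfloor$ and $w\ge1$. A seller can cross the level $x$ only from a position above $x-\ell$, which requires at least $m(x)$ earlier sell orders. Since different sellers never jump together,
$$\mathbb EM_t(x)^2\le\frac{\Lambda t}N\,\mathbb P(\Pi_t\ge m(x))\le\frac{\Lambda t}N\,w^{-m(x)}e^{\lambda_1tw}.$$

Next, integration by parts gives, for $z\in Z$,
$$\big|\langle\mu^N_s-\mu^a_s,a(s,\cdot)\mathbf 1_{(x-z,x]}\rangle\big|\le\lambda_1|D_s(x-z)|+\lambda_1|D_s(x)|+L'\int_{x-z}^x|D_s(y)|dy .$$
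The buy orders contribute $\int(D_s(x+z)-D_s(x))\nu^b(dz)$ to the drift. So the drift is bounded by $C\int|D_s(x-z)|\,\pi(dz)$, where $\pi=\delta_0+\nu^s+\mathbf 1_{[-c,\ell]}dz$.

The quantity $V_t=\sup_{s\le t,\,x\ge0}w^{m(x)}\mathbb ED_s(x)^2$ is finite by (2.2). As $m(x)\le m(x-z)+1$ for $z\le\ell$, it satisfies
$$V_t\le\frac{Ct}Ne^{Ctw}+Cw\int_0^tV_s\,ds,$$
with $C$ independent of $w$. Gronwall's inequality gives $V_t\le CtN^{-1}e^{Ctw}$. Choosing $w=1+m/t$, we obtain
$$\mathbb ED_t(x)^2\le C^{m+1}\,\frac tN\,\frac{t^m}{m!},\qquad m=m(x). \tag{5.1}$$
This proves the first claim.

For the second, consider $m$ sell orders of size $\ell$ followed by $k$ further steps of $R$. By (2.4) and Lemma 3.1(iii), $\mu^a_t\ge\rho\,dx$, where
$$\rho(m\ell+y)=\frac{t^{m+k}}{C^{m+1}m!}\,\chi(y),\qquad0<y<\ell,\quad m\ge0 .$$
For $n\ge1$, push both $\mu^N_t$ and $\mu^a_t$ forward by $x\mapsto x\wedge n\ell$. For each of them, the expected cost in $W_p^p$ is at most $\ell^p\,\mathbb E((\Pi_T-n)^+)^p\le C^n/n!$. By Lemma 2.3(i), (5.1) and $p\le2$, the expected $W_p^p$ between the two images is at most
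$$p^p\int_0^{n\ell}\mathbb E|D_t(x)|^p\rho(x)^{1-p}dx\le(Nt)^{-p/2}\sum_{m<n}C^{m+1}\Big(\frac{t^m}{m!}\Big)^{1-p/2}\le C^n(Nt)^{-p/2}.$$
Take the least $n$ with $n!\ge N$. Then $n=o(\log N)$ and $C^n=N^{o(1)}$, which proves the second claim. ∎

### 5.2 The rate of convergence

For $L\le L_*$ define
$$\alpha(L)=\frac{k-\max\{LA,\frac12\}}{2k-1}=\min\Big\{\frac12,\ \frac k{2k-1}\Big(1-\frac L{L_*}\Big)\Big\}.$$
The relevant time scale is $t_N=N^{-1/(2k-1)}$. At that time the mass in the gap, of order $t^k$, catches up with the sampling error $\sqrt{t/N}$.

**Theorem 5.2.** *Let $\lambda\in\mathscr L(p,L)$ be Lipschitz in $x$, uniformly in $(t,\mu)$, and let $0<t\le T$. In the two cases below, let $\mu_t$ be the law of the unique solution of (2.1) with $\xi=0$.*

*(i) If $p<p_c$, then $\mathbb EW_p(\mu^N_t,\mu_t)\le N^{-1/2+o(1)}$.*

*(ii) If $p=p_c$ and $L<L_*$, then $\mathbb EW_p(\mu^N_t,\mu_t)\le N^{-\alpha(L)+o(1)}$.*

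*Proof.* Let $a(s,x)=\lambda(s,x,\mu^N_{s-})$ and $\tilde a(s,x)=\lambda(s,x,\mu_s)$. Proposition 3.3 applies pathwise, with $\Delta(s)=L\int_0^sW_p(\mu^N_r,\mu_r)dr$. Put $\Gamma=\mathbb E\Delta$. By the triangle inequality, Lemma 5.1 and Jensen's inequality,
$$\mathbb EW_p(\mu^N_s,\mu_s)\le\frac{\varepsilon_N}{\sqrt s}+C\min\big\{\Gamma(s)^{1/p},\ s^{-k/p'}\Gamma(s)\big\}. \tag{5.2}$$
It therefore suffices to bound $\Gamma(T)$. Note that the left side of (5.2) equals $\Gamma'(s)/L$ for a.e. $s$.

In case (i) we have $k/p'<1$, and Gronwall's inequality gives $\Gamma(T)\le C\varepsilon_N$.

In case (ii), integrating (5.2) up to $t_N$ gives
$$\Gamma(t_N)\le C\varepsilon_N\sqrt{t_N}+Ct_N\Gamma(t_N)^{1/p}.$$
Since $\varepsilon_N\sqrt{t_N}=N^{o(1)}t_N^k$, Young's inequality yields $\Gamma(t_N)\le N^{o(1)}t_N^k$.

Fix $\kappa>\max\{LA,\frac12\}$. By Proposition 3.3(iii) there is $t_0>0$, independent of $N$, such that
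$$\Gamma'(s)\le\frac{L\varepsilon_N}{\sqrt s}+\frac\kappa s\,\Gamma(s)\qquad\text{for a.e. }s\le t_0 .$$
Hence, for large $N$,
$$t_0^{-\kappa}\Gamma(t_0)\le t_N^{-\kappa}\Gamma(t_N)+L\varepsilon_N\int_{t_N}^\infty s^{-\kappa-1/2}ds\le N^{o(1)}t_N^{k-\kappa}.$$
By (5.2) and Gronwall's inequality on $[t_0,T]$, a bound of the same form holds for $\Gamma(T)$. Now let $\kappa\downarrow\max\{LA,\frac12\}$. ∎

The forecast intensity (4.1) attains this exponent.

**Theorem 5.3.** *Let $p=p_c$, $\lambda=\lambda^*$ and $0<t\le T$. If $L\le L_*$, then*
$$\mathbb EW_p(\mu^N_t,\mu^\circ_t)\ge N^{-\alpha(L)+o(1)}.$$
*If $L>L_*$, then $\liminf_{N\to\infty}\mathbb EW_p(\mu^N_t,\mu^\circ_t)>0$.*

*Proof.* Here constants may depend on the fixed time $t$. Put
$$\Delta(s)=\int_0^s\big(\lambda^*(r,\mu^N_r)-\lambda_0\big)dr .$$

**Step 1: reduction to $\mathbb E\Delta(t)$.** Let $\bar Q^i$ be driven by the same noise as $Q^i$, but with intensity $\lambda_0$. The $\bar Q^i_t$ are independent with law $\mu^\circ_t$, and $\bar Q^i\le Q^i$. A buy order can at most cancel the difference $Q^i-\bar Q^i$. So $Y(s)=\mathbb E[Q^1_s-\bar Q^1_s]$ satisfies
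$$Y'\ge\Big(\int z\,\nu^s(dz)\Big)\mathbb E\Delta'-\bar\beta\,Y,$$
and hence $Y(t)\ge C^{-1}\mathbb E\Delta(t)$.

Comparing means, we have
$$W_p(\mu^N_t,\mu^\circ_t)\ge\Big(\frac1N\sum_iQ^i_t-\mathbb E\bar Q^1_t\Big)^+\ge\Big(\frac1N\sum_i\bar Q^i_t-\mathbb E\bar Q^1_t\Big)^+ .$$
Together with the central limit theorem, this gives
$$\mathbb EW_p(\mu^N_t,\mu^\circ_t)\ge C^{-1}\max\big\{\mathbb E\Delta(t),\,N^{-1/2}\big\}. \tag{5.3}$$

This settles the case $LA\le\frac12$. Otherwise fix $\kappa\in(\frac12,LA)$ with $\kappa\le k$. We shall prove that, for large $N$,
$$\mathbb E\Delta(t)\ge C^{-1}t_N^{k-\kappa}, \tag{5.4}$$
where $C$ may depend on $\kappa$. The theorem then follows from (5.3), by letting $\kappa\uparrow LA$ if $L\le L_*$, and by taking $\kappa=k$ if $L>L_*$.

**Step 2: an initial push of bounded entropy.** Take $\phi,u,t_0$ from Lemma 4.3 with $A'=\kappa/L$. Decrease $t_0$ so that $t_0\le t$ and $kut_0^{k-1}\le\lambda_1-\lambda_0$. Let $t_1=Ht_N$, where $H$ will be fixed below, and let $N$ be so large that $t_1<t_0$.

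On the path space, let $\mathbb P^N$ be the law of the system, and let $\hat{\mathbb P}$ be its law when the intensity is changed to
$$\hat a(s)=\lambda^*(s,\mu^N_{s-})\vee\big(\lambda_0+ut_1^{k-1}\mathbf 1_{\{s\le t_1\}}\big).$$
By Girsanov's formula for point processes and the inequality $x\log(x/y)-x+y\le(x-y)^2/y$, the relative entropy satisfies
$$\mathrm{Ent}(\hat{\mathbb P}\,|\,\mathbb P^N)\le\frac{Nt_1(ut_1^{k-1})^2}{\lambda_0}=\frac{u^2H^{2k-1}}{\lambda_0}. \tag{5.5}$$
Put $\hat\Delta(s)=\int_0^s(\hat a-\lambda_0)dr$. Then $\hat\Delta(t_1)\ge ut_1^k$ and $\hat\Delta\le\Delta+ut_1^k$.

**Step 3: amplification.** Let $\eta_s=\langle\mu^N_s-\mu^{\hat a}_s,\phi\rangle$. In the notation of Lemma 5.1, $\eta_s=\int\phi'D_s\,dx$. That lemma, applied under $\hat{\mathbb P}$, gives $\hat{\mathbb E}|\eta_s|\le C\sqrt{s/N}$, with $C$ independent of $H$. By Lemma 4.3, for a.e. $s\in[t_1,t_0]$,
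$$\hat\Delta'(s)\ge\frac\kappa s\big(\hat\Delta(s)\wedge us^k\big)-\frac{LA}s|\eta_s| .$$
The cap $\lambda_1$ in (4.1) does not affect this inequality, because the right side is at most $\lambda_1-\lambda_0$.

Set $y(s)=s^{-\kappa}\hat\Delta(s)$ and $y_1=ut_1^{k-\kappa}$, so that $y(t_1)\ge y_1$. Whenever $y(s)\le y_1$ we have $\hat\Delta(s)\le us^k$, and therefore $y'(s)\ge-LA\,s^{-1-\kappa}|\eta_s|$. Integrating from the last time at which $y\ge y_1$, we get
$$y(t_0)\ge y_1-J,\qquad J=LA\int_{t_1}^{t_0}s^{-1-\kappa}|\eta_s|\,ds .$$
Since $\kappa>\frac12$,
$$\hat{\mathbb E}J\le CN^{-1/2}t_1^{1/2-\kappa}\le CH^{1/2-k}y_1 .$$

Fix $H$ so that $\hat{\mathbb E}J\le y_1/4$. With $\hat{\mathbb P}$-probability at least $\frac12$ we then have $J\le y_1/2$, and thus $\Delta(t_0)\ge y_1(t_0^\kappa/2-t_1^\kappa)$. So, for large $N$, the event $\mathcal E=\{\Delta(t_0)\ge y_1t_0^\kappa/4\}$ satisfies $\hat{\mathbb P}(\mathcal E)\ge\frac12$. The entropy inequality
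$$\hat{\mathbb P}(\mathcal E)\log\frac1{\mathbb P^N(\mathcal E)}\le\mathrm{Ent}(\hat{\mathbb P}\,|\,\mathbb P^N)+\log2$$
and (5.5) show that $\mathbb P^N(\mathcal E)$ is bounded away from zero. This proves (5.4). ∎

## 6 A Final Remark

In [17] the size of a sell order is given by a demand function, which may depend on the current liquidity. The subcritical result extends to that situation with no regularity of the demand.

**Proposition 6.1.** *Keep Assumption 2.1(ii), and let $\nu^s$ be any probability measure on a mark space. In (2.1), replace the size $z$ of a sell order by $h(Q_{r-},z)$, where $h$ is measurable and $0\le h\le nc$ for an integer $n\ge1$. If $1<p<1+1/n$, then the equation has a unique solution for every $L>0$, $\lambda\in\mathscr L(p,L)$ and $\mu_0\in\mathscr P_p$. For $h\equiv nc$ this conclusion fails for every $p\ge1+1/n$.*

*Proof.* Now $S\phi(y)=\int\phi(y+h(y,z))\nu^s(dz)$. Proposition 3.3(i) and Proposition 4.1 use only the boundedness of the jumps. The proof of Proposition 3.3(ii), with $\gamma_0$ in place of $\tau(\cdot-q)$, needs only (3.4) in addition. We check (3.4) with $k=n+1$.

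Write $I(y,z)=[y,y+h(y,z))$ and $\beta_n=\sum_{j=1}^n\beta^{*j}$, and take
$$\begin{aligned}\gamma(y,x)&=\int\mathbf 1_{I(y,z)}(x)\,\nu^s(dz)+\mathbf 1_{[(y-c)^+,y)}(x),\\ f(y,x)&=\int\mathbf 1_{I(y,z)}(x)\,\beta_n\big(y+h(y,z)-x\big)\,\nu^s(dz)+\beta(y-x)\mathbf 1_{(0,y)}(x).\end{aligned}$$
The first line of (3.4) is immediate. Since $R^{n+1}\ge B+\sum_{j=1}^nSB^j$, we have $R^{n+1}(y,dx)\ge f(y,x)dx$. By (2.5),
$$\|\gamma(y,\cdot)\|^p_{f(y,\cdot)}\le\int_0^{nc}\beta_n^{1-p}+\int_0^c\beta^{1-p}.$$
As in Lemma 3.1(iii), this is finite because $(n-1)(p-1)<1$. Since $(n+1)/p'<1$, uniqueness follows as in Theorem 4.2.

For $h\equiv nc$ we have $p_c=1+1/n$, and Theorem 4.4 applies. ∎

The gain over $W_1$ comes from the diffuse sizes of the buy orders. If all buy and sell sizes are bounded integers, a book started at integer levels never visits any other level. The proof of Theorem 4.4(ii) then works with $G=(0,1)$ and any $k\ge2$, and it gives an example of non-uniqueness for every $p>1$.

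Finally, the thresholds above describe the whole class $\mathscr L(p,L)$, and a particular intensity may give a well-posed equation beyond them. We have not treated a diffusion term or the seller's control, and we have not identified the limit of the $N$-seller market for $L\ge L_*$.
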